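# A Short Proof of the Asymptotics of the Scale Estimator in a Smooth Gaussian Random Field Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Stein studied the maximum likelihood estimator (MLE) of the scale parameter of the squared exponential covariance function on the line when the mean is zero, the range parameter is fixed, and the data are generated without noise by a monomial $x^p$. For $n$ regularly spaced observations, they found the asymptotic behavior of the MLE when $p=0$, obtained a lower bound when $p=1$, and conjectured that the MLE is asymptotic to an explicit multiple of $n^{p-1/2}$ for every integer $p\ge0$. They proved this formula when the observations are successive derivatives at zero. We give a short, self-contained proof of these theorems that also establishes the conjecture. It applies to any $n$ distinct points in $[-1,1]$ and gives a relative error of $O(n^{-1/2})$, uniformly in the points. Exact Cholesky factors and $q$-binomial identities are replaced by one estimate from Newton's interpolation formula.

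**Key words.** computer experiment, maximum likelihood, polynomial interpolation, squared exponential covariance function

**AMS subject classifications.** 62M30, 60G15, 41A05

## 1. Introduction

The output of a deterministic computer code is often predicted at untried inputs by treating it as a realization of a Gaussian process [12]. For a smooth output $f$ with a single input, a standard model has mean zero and the squared exponential covariance function

$$
\operatorname{Cov}(f(x),f(y))=\theta_0\,e^{-(x-y)^2/\theta_1}, \tag{1.1}
$$

with scale parameter $\theta_0>0$ and range parameter $\theta_1>0$. Every prediction variance is proportional to $\theta_0$, so it is useful to know how its MLE $\hat\theta_0$ behaves when $f$ is a simple test function. Throughout this article, $\theta_1$ is fixed, the observations are exact, and $p$ is a nonnegative integer.

Xu and Stein [14] considered $f(x)=x^p$ and the relation

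$$
\hat\theta_0\sim C(p)\,n^{p-1/2}\quad\text{as } n\to\infty,\qquad C(p)=\frac{\theta_1^p}{\sqrt{2\pi}\,2^p\,(p+\frac12)}. \tag{1.2}
$$

For observations at $1/n,2/n,\dots,1$, they proved (1.2) when $p=0$ (their Theorem 2.3), proved $\liminf n^{-1/2}\hat\theta_0\ge C(1)$ when $p=1$ (Theorem 2.4), and conjectured (1.2) for all $p$ (Conjecture 2.5). The proofs rest on the exact inverse Cholesky factor of Loh and Lam [9], $q$-binomial identities, a double induction, and a separate monotonicity lemma for each of $p=0$ and $p=1$. For observations $f(0),\dots,f^{(n-1)}(0)$, they proved (1.2) for all $p$ (Theorem 3.3) by verifying a second exact factorization.

The derivative case has since been revisited. Dette and Zhigljavsky [2] sharpen one case of it using Hankel determinants, and [6] treats derivative data for covariance functions given by power series. For function values, [5] relates the rates in (1.2) to the spaces containing the sample paths, and [11] studies estimation of the range parameter for deterministic functions. We know of no other proof of the two theorems for regularly spaced observations and of no earlier proof of the conjecture.

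Our ingredients are familiar. The expansion (2.2) below gives the orthonormal basis of the Hilbert space of (1.1) found in [13], and [10] uses it to show that nonzero polynomials lie outside that space. The connection between $\hat\theta_0$ and minimum norm interpolation is standard; see [8]. Multiplying an expansion matrix by the inverse of its leading block is the device behind the RBF-QR algorithms [3, 4], and [7] uses polynomial interpolation to bound approximation errors for the same kernel. What we add is the observation that a crude bound on the resulting matrix determines $\hat\theta_0$ to first order, wherever in $[-1,1]$ the observations lie.

Section 2 treats function values. Its main result is that (1.2) holds for every $p$ and arbitrary distinct points in $[-1,1]$, which includes Theorems 2.3 and 2.4 and Conjecture 2.5 of [14]. Section 3 treats derivatives at zero and recovers Theorem 3.3 of [14]. Section 4 concludes. The proofs are in the appendix and use no result from [9] or [14].

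## 2. Regularly and irregularly spaced observations

Let $x_1,\dots,x_n$ be distinct points in $[-1,1]$, which may change with $n$, and let $\boldsymbol z=(f(x_1),\dots,f(x_n))^T$. The correlation matrix $R$ has elements $R_{ij}=e^{-(x_i-x_j)^2/\theta_1}$. Maximizing the Gaussian likelihood over $\theta_0$ gives

$$
\hat\theta_0=\frac1n\,\boldsymbol z^TR^{-1}\boldsymbol z. \tag{2.1}
$$

Set $s=\sqrt{2/\theta_1}$. The power series of $e^{s^2xy}$ gives

$$
e^{-(x-y)^2/\theta_1}=\sum_{k=0}^\infty\phi_k(x)\phi_k(y),\qquad \phi_k(x)=e^{-x^2/\theta_1}\frac{(sx)^k}{\sqrt{k!}}. \tag{2.2}
$$

We consider test functions of the form

$$
f=\sum_{k=0}^\infty b_k\phi_k,\qquad |b_k|\text{ bounded by a polynomial in }k, \tag{2.3}
$$

and write

$$
S(t)=\sum_{0\le k<t}b_k^2,
$$

where an empty sum is zero. The next proposition shows that $n\hat\theta_0$ behaves like $S(n)$, apart from a shift of order $\sqrt n$ in the number of terms.

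**Proposition 2.1.** *Let $f$ satisfy (2.3), and denote*

$$
A=2e^2s,\qquad n_\pm=n\pm2A\sqrt n,\qquad \varepsilon_n=\sqrt n\sum_{m\ge n}(1+|b_m|)e^{-A\sqrt m}.
$$

*For $n\ge A^2$ and any $n$ distinct points in $[-1,1]$,*

$$
\frac{\sqrt{S(n_-)}-\varepsilon_n}{1+\varepsilon_n}\;\le\;\sqrt{n\hat\theta_0}\;\le\;\sqrt{S(n_+)}+\varepsilon_n. \tag{2.4}
$$

*Proof.* See section A.1. ∎

Neither bound depends on the points, and $\varepsilon_n$ tends to zero faster than every power of $n$. For a monomial, it remains only to evaluate $S$.

**Lemma 2.2.** *The function $f(x)=x^p$ satisfies (2.3), and $S(t)=C(p)\,t^{p+1/2}+O(t^p)$ as $t\to\infty$.*

*Proof.* See section A.2. ∎

The nonzero terms of $S$ for a monomial are the termwise limits computed in [14, Proposition 2.1], and the leading term in Lemma 2.2 is the sum in [14, Lemma 2.2]. Here these terms arise directly from Taylor coefficients.

**Theorem 2.3.** *Fix $\theta_1>0$ and an integer $p\ge0$. If $f(x)=x^p$ is observed at $n$ distinct points in $[-1,1]$, then*

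$$
\hat\theta_0=C(p)\,n^{p-1/2}+O(n^{p-1})
$$

*as $n\to\infty$, where the implied constant depends only on $p$ and $\theta_1$.*

*Proof.* See section A.3. ∎

Taking $x_i=i/n$ gives Conjecture 2.5 of [14]. In particular,

$$
\hat\theta_0\sim\sqrt{\frac2\pi}\,\frac1{\sqrt n}\quad(p=0),\qquad\qquad \frac{\hat\theta_0}{\sqrt n}\to\frac{\theta_1}{3\sqrt{2\pi}}\quad(p=1).
$$

The first statement is Theorem 2.3 of [14]. The second strengthens Theorem 2.4 of [14] from a lower bound to a limit.

## 3. Derivatives at zero

Now let $\boldsymbol z=(f(0),f'(0),\dots,f^{(n-1)}(0))^T$. Under (1.1), its covariance matrix is $\theta_0R_1$, where

$$
(R_1)_{ij}=\frac{\partial^{i+j}}{\partial x^i\,\partial y^j}\,e^{-(x-y)^2/\theta_1}\Big|_{x=y=0},\qquad 0\le i,j<n,
$$

and the MLE is $\hat\theta_0=\boldsymbol z^TR_1^{-1}\boldsymbol z/n$. In this setting the comparison with $S(n)$ is an identity. The argument is essentially the power series calculation of [6], and we include it for completeness.

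**Theorem 3.1.** *Fix $\theta_1>0$. If $f$ satisfies (2.3) and its derivatives of orders $0,\dots,n-1$ are observed at zero, then $n\hat\theta_0=S(n)$. In particular, for $f(x)=x^p$ with $p\ge0$ an integer,*

$$
\hat\theta_0=C(p)\,n^{p-1/2}+O(n^{p-1})
$$

*as $n\to\infty$.*

*Proof.* See section A.4. ∎

This contains Theorem 3.3 of [14].

## 4. Conclusions

With the range parameter fixed and data from $x^p$, the MLE of the scale parameter has the same first order behavior for derivatives at zero as for function values at any distinct points in $[-1,1]$. The reason is that $n$ derivatives reveal exactly the first $n$ coefficients in (2.3), while $n$ function values determine the first $n-O(\sqrt n)$ coefficients up to a negligible error and place almost no constraint on those beyond $n+O(\sqrt n)$.

The argument is one-dimensional, and we do not claim that its error term is sharp. It also does not address joint estimation of the scale and range parameters, which [14] explores numerically.

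## Appendix A. Proofs of statements in sections 2 and 3

We need two lemmas. Let $\Phi$ be the matrix with elements $\phi_k(x_i)$, $1\le i\le n$, $k\ge0$, and let $\Phi_0$ consist of its first $n$ columns. The matrix $\Phi_0$ is a Vandermonde matrix with rescaled rows and columns, so it is invertible. By (2.2), $R=\Phi\Phi^T$, and hence $R$ is positive definite. Each row of $\Phi$ decays faster than geometrically, so $\Phi u$ converges absolutely for every sequence $u$ of at most polynomial growth. We write $\|\cdot\|$ for the $\ell^2$ norm.

**Lemma A.1.** $\boldsymbol z^TR^{-1}\boldsymbol z=\min\{\|u\|^2:u\in\ell^2,\ \Phi u=\boldsymbol z\}$.

*Proof.* The sequence $u^*=\Phi^TR^{-1}\boldsymbol z$ satisfies $\Phi u^*=\boldsymbol z$ and $\|u^*\|^2=\boldsymbol z^TR^{-1}\boldsymbol z$. It is orthogonal to the null space of $\Phi$, so it is the solution of least norm. ∎

The second lemma is the only place where the bound $|x_i|\le1$ is used.

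**Lemma A.2.** *For $m\ge n$, let $\sum_{k<n}\alpha_{km}x^k$ be the polynomial of degree less than $n$ that agrees with $x^m$ at $x_1,\dots,x_n$. Then*

$$
|\alpha_{km}|\le\binom mk2^{m-k},\qquad 0\le k<n.
$$

*Proof.* By Newton's interpolation formula [1], this polynomial is

$$
\sum_{j=0}^{n-1}\Delta_j\prod_{i=1}^j(x-x_i),
$$

where $\Delta_j$ is the divided difference of $x^m$ at $x_1,\dots,x_{j+1}$. The mean value theorem for divided differences [1] states that $\Delta_j$ equals $1/j!$ times the $j$th derivative of $x^m$ at some point of $[-1,1]$. Thus $|\Delta_j|\le\binom mj$. Since $|x_i|\le1$, the coefficient of $x^k$ in the $j$th product is at most $\binom jk$ in absolute value. Therefore

$$
|\alpha_{km}|\le\sum_{j=k}^m\binom mj\binom jk=\binom mk2^{m-k}.\qquad∎
$$

### A.1. Proof of Proposition 2.1

By the definition of $\alpha_{km}$, for $m\ge n$ and every $i$,

$$
\phi_m(x_i)=\sum_{k<n}c_{km}\phi_k(x_i),\qquad c_{km}=s^{m-k}\sqrt{\frac{k!}{m!}}\;\alpha_{km}.
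$$

That is, $\Phi_0^{-1}\Phi$ consists of an identity block followed by the columns $(c_{km})_{k<n}$, $m\ge n$. Since $\boldsymbol z=\Phi b$, a sequence $u\in\ell^2$ satisfies $\Phi u=\boldsymbol z$ if and only if

$$
u_k-b_k=-\sum_{m\ge n}c_{km}(u_m-b_m),\qquad 0\le k<n. \tag{A.1}
$$

Put $d=m-k$. Lemma A.2 and the inequalities $m!/k!\le m^d$ and $d!\ge(d/e)^d$ give

$$
|c_{km}|\le\frac{(2s)^d}{d!}\sqrt{\frac{m!}{k!}}\le\left(\frac{2es\sqrt m}{d}\right)^d.
$$

If $d\ge A\sqrt m$, the right-hand side is at most $e^{-d}\le e^{-A\sqrt m}$. This condition is the same as $k\le h(m)$, where $h(t)=t-A\sqrt t$. The function $h$ increases for $t\ge A^2$ and satisfies $h(n)\ge n_-$. It also satisfies $h(n_+)\ge n$, because $n_+\le3n$. Hence

$$
|c_{km}|\le e^{-A\sqrt m}\quad\text{if }(k<n,\ m\ge n_+)\text{ or }(k<n_-,\ m\ge n). \tag{A.2}
$$

*Upper bound.* Set $u_m=b_m$ for $n\le m<n_+$ and $u_m=0$ for $m\ge n_+$, and define $u_0,\dots,u_{n-1}$ by (A.1). Then $\Phi u=\boldsymbol z$, and (A.2) gives

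$$
|u_k-b_k|\le\sum_{m\ge n_+}e^{-A\sqrt m}|b_m|\le\frac{\varepsilon_n}{\sqrt n},\qquad k<n.
$$

By Lemma A.1 and the triangle inequality,

$$
\sqrt{n\hat\theta_0}\le\|u\|\le\sqrt{S(n_+)}+\varepsilon_n.
$$

*Lower bound.* Let $u$ be the minimizer in Lemma A.1, so that $\|u\|=\sqrt{n\hat\theta_0}$. Since $|u_m|\le\|u\|$, (A.1) and (A.2) give

$$
|u_k-b_k|\le\sum_{m\ge n}e^{-A\sqrt m}\,(\|u\|+|b_m|)\le(1+\|u\|)\frac{\varepsilon_n}{\sqrt n},\qquad k<n_-.
$$

There are at most $n$ such indices $k$, so the triangle inequality yields

$$
\sqrt{S(n_-)}\le\|u\|+(1+\|u\|)\,\varepsilon_n.
$$

Rearranging gives the left inequality in (2.4). ∎

### A.2. Proof of Lemma 2.2

The expansion $x^pe^{x^2/\theta_1}=x^p\sum_{j\ge0}(sx)^{2j}/(2^jj!)$ shows that $x^p=\sum_kb_k\phi_k(x)$, where

$$
b_{p+2j}=\frac{\sqrt{(p+2j)!}}{s^p\,2^j\,j!},\qquad j\ge0,
$$

and all other $b_k$ are zero. Stirling's formula gives $4^{-j}\binom{2j}{j}=(\pi j)^{-1/2}(1+O(1/j))$, so for $j\ge1$,

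$$
b_{p+2j}^2=\left(\frac{\theta_1}{2}\right)^p\frac{(2j+p)!}{(2j)!}\,\frac1{4^j}\binom{2j}{j}=\frac{\theta_1^p}{\sqrt\pi}\,j^{p-1/2}+O(j^{p-3/2}).
$$

In particular, (2.3) holds. Summing over $j<(t-p)/2$ and comparing with an integral gives

$$
S(t)=\frac{\theta_1^p}{\sqrt\pi}\,\frac{(t/2)^{p+1/2}}{p+\frac12}+O(t^p)=C(p)\,t^{p+1/2}+O(t^p).\qquad∎
$$

### A.3. Proof of Theorem 2.3

Since $n_\pm=n+O(\sqrt n)$, Lemma 2.2 gives $S(n_\pm)=C(p)n^{p+1/2}+O(n^p)$. Also, $\varepsilon_n=O(n^{-r})$ for every $r$, because $b_m$ grows at most polynomially. For large $n$ both bounds in (2.4) are positive, and squaring them gives

$$
n\hat\theta_0=C(p)\,n^{p+1/2}+O(n^p).
$$

The bounds depend only on $n$, $p$, and $\theta_1$, so the estimate is uniform in the points. ∎

### A.4. Proof of Theorem 3.1

The series (2.2) and (2.3) converge locally uniformly for complex arguments, so they may be differentiated term by term. The function $\phi_k$ has a zero of order exactly $k$ at the origin. Hence only the terms with $k<n$ contribute to derivatives of order less than $n$ there, and the matrix $L=(\phi_k^{(i)}(0))_{0\le i,k<n}$ is lower triangular and invertible. It follows that

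$$
R_1=LL^T,\qquad \boldsymbol z=L\,(b_0,\dots,b_{n-1})^T.
$$

Therefore $n\hat\theta_0=\|L^{-1}\boldsymbol z\|^2=S(n)$. The statement for $f(x)=x^p$ follows from Lemma 2.2. ∎

## References

[1] C. de Boor, *Divided differences*, Surv. Approx. Theory, 1 (2005), pp. 46–69.

[2] H. Dette and A. Zhigljavsky, *Reproducing kernel Hilbert spaces, polynomials, and the classical moment problem*, SIAM/ASA J. Uncertain. Quantif., 9 (2021); arXiv:2101.11968.

[3] G. E. Fasshauer and M. J. McCourt, *Stable evaluation of Gaussian radial basis function interpolants*, SIAM J. Sci. Comput., 34 (2012), pp. A737–A762.

[4] B. Fornberg, E. Larsson, and N. Flyer, *Stable computations with Gaussian radial basis functions*, SIAM J. Sci. Comput., 33 (2011), pp. 869–892.

[5] T. Karvonen, *Small sample spaces for Gaussian processes*, Bernoulli, 29 (2023); arXiv:2103.03169.

[6] T. Karvonen, J. Cockayne, F. Tronarp, and S. Särkkä, *A probabilistic Taylor expansion with Gaussian processes*, Trans. Mach. Learn. Res., (2023); arXiv:2102.00877.

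[7] T. Karvonen and Y. Suzuki, *Approximation in Hilbert spaces of the Gaussian and related analytic kernels*, arXiv:2209.12473.

[8] T. Karvonen, G. Wynne, F. Tronarp, C. J. Oates, and S. Särkkä, *Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions*, SIAM/ASA J. Uncertain. Quantif., 8 (2020), pp. 926–958.

[9] W.-L. Loh and T.-K. Lam, *Estimating structured correlation matrices in smooth Gaussian random field models*, Ann. Statist., 28 (2000), pp. 880–904.

[10] H. Q. Minh, *Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory*, Constr. Approx., 32 (2010), pp. 307–338.

[11] S. Pramanick and T. Karvonen, *Lengthscale estimation for the Gaussian kernel and deterministic response functions*, arXiv:2611.13930, 2026.

[12] J. Sacks, W. J. Welch, T. J. Mitchell, and H. P. Wynn, *Design and analysis of computer experiments*, Statist. Sci., 4 (1989), pp. 409–423.

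[13] I. Steinwart, D. Hush, and C. Scovel, *An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels*, IEEE Trans. Inform. Theory, 52 (2006), pp. 4635–4643.

[14] W. Xu and M. L. Stein, *Maximum likelihood estimation for a smooth Gaussian random field model*, SIAM/ASA J. Uncertain. Quantif., 5 (2017), pp. 138–175.
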